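# A Sharp Two-Sample Threshold for Comparing the Local Dependence Structures of High-dimensional Precision Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Gaussian populations can share a dependence structure although their precision matrices differ. We determine, with the exact constant, the signal needed to test equality of the structures against a difference in at least $s=p^{1-\beta}$ edges. The structure is the zero pattern of the precision matrix or of its Cholesky factor, which covers row-varying bandwidths. Both patterns are assumed to lie in a known graph of maximum degree $R$, with nonzero partial correlations at least a known $\rho$ in absolute value. No eigenvalue condition is imposed. If $R+\log p=o(n)$, $s=o(p)$ and $\log R=o\{\log(p/s)\}$, the threshold is $n\rho^2=r^*(\beta)\log p$, where $r^*$ is determined by an obstacle problem in the complex plane. Below the threshold every test is asymptotically powerless in the minimax sense. Above it, the number of differing edges can also be estimated. We show that $r^*(\beta)=4\beta-2$ for $\beta\ge3/4$ and $r^*(\beta)\sim\beta^2$ as $\beta\to0$. In particular, two structures can be compared with $n\rho^2\to0$, when no individual edge of strength $\rho$ is detectable.

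Key words: Precision matrix; Cholesky factor; Two-sample test; Detection boundary; Obstacle problem.

## 1 Introduction

Comparing the dependence structures of two populations is a basic task in multivariate analysis, and it is difficult when the number of variables $p$ exceeds the sample size $n$. Most high-dimensional two-sample procedures test the equality of the precision matrices themselves (Xia et al., 2015). They reject whenever a common interaction has different strengths in the two populations. Often the question is instead whether the *same interactions are present* (Zhao and Shojaie, 2022). This paper concerns the latter question, in which all nonzero entries are nuisance parameters.

For ordered variables, the structure is commonly summarized by a bandwidth. An et al. (2014) and Cheng et al. (2017) developed one-sample bandwidth tests. Lee and Lin (2018) introduced the two-sample problem and constructed a consistent Bayes factor under a beta-min condition of order $n^{-1/2}$. In their model all rows of a Cholesky factor have one bandwidth, and the proof works by identifying that bandwidth in each population. They pointed to row-varying bandwidths as a natural extension. Selection of such bandwidths from one sample was studied by Yu and Bien (2017) and Lee and Lin (2021).

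For general graphs, Gangrade et al. (2017) showed that detecting an arbitrary structural change in a Gaussian model needs a sample size of order at least $\rho^{-2}\log p$, where $\rho$ is the minimal edge strength. In some regimes this matches the order needed to learn the graphs. Gangrade et al. (2020) studied larger changes in Ising models. We are not aware of a sharp threshold for the two-sample problem, or of a description of how much is gained by comparing two Gaussian structures without selecting them.

We provide both when the possible edges lie in a known graph of small degree, such as a band or a lattice, under conditions (A1)–(A3) below. There are two main contributions.

First, we show that $s=p^{1-\beta}$ structural differences become detectable exactly at $n\rho^2=r^*(\beta)\log p$ (Theorems 3.2 and 3.3). The upper bound needs no eigenvalue condition and estimates the number of differences. The lower bound holds even if one precision matrix is known and all eigenvalues tend to one.

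Second, we evaluate $r^*$ on $[3/4,1]$ and asymptotically at zero, and show that $0.8\beta^2\le r^*(\beta)\le2\beta^2$ (Theorem 3.1). Selecting a structure with at most $s$ expected errors requires $n\rho^2\ge\{8-o(1)\}\beta\log p$. Comparison therefore saves an asymptotic factor of at least $4/\beta$ in sample size.

The proofs build on several earlier ideas. Fourier estimators of the proportion of zero normal means were developed by Jin (2008). The order $\log^2(p/s)/\log p$ appears, up to constants, in the sparsity tests of Carpentier and Verzelen (2019) for normal means, and a related rate appears in Wu and Yang (2019). The duality between approximation and least favorable priors was used by Lepski et al. (1999), and was combined with complex analysis by Polyanskiy and Wu (2019). To obtain the exact constant, we turn the dual problem into an obstacle problem for subharmonic functions. We then recover a statistic from its solution by the $\bar\partial$ method of Hörmander (1990) and Bombieri (1970).

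Section 2 gives the models, the threshold function and the assumptions. Section 3 states the main results, and Section 4 discusses their limits. Auxiliary results and proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

Limits are taken as $p\to\infty$, and $n,R,s,\rho$ may depend on $p$. We write $L=\log p$, $x\vee y=\max(x,y)$, $x\wedge y=\min(x,y)$ and $x_+=x\vee0$. The standard normal density and distribution function are $\phi$ and $\Phi$. A complex number is written $z=x+iy$, and $\operatorname{sinc}z=(\sin z)/z$. Positive constants $c,C$ may change from line to line. For standard facts on subharmonic functions we refer to Ransford (1995).

### 2.2 Gaussian Models

We observe independent samples of sizes $n_1$ and $n_2$ from $N_p(0,\Omega_1^{-1})$ and $N_p(0,\Omega_2^{-1})$, and put $n=n_1\wedge n_2$. Let $\Gamma$ be a known graph on $\{1,\dots,p\}$ with no isolated vertex and maximum degree at most $R$. We treat two models.

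**(O) Ordered model.** In the modified Cholesky decomposition $\Omega=(I-A)^TD^{-1}(I-A)$, the strictly lower triangular matrix $A$ is supported on $\Gamma$. The structure $G(\Omega)$ is the set of edges at which $A$ is nonzero. Let $C_j$ be the set of neighbors $l<j$ of $j$ in $\Gamma$.

**(U) Undirected model.** The off-diagonal part of $\Omega$ is supported on $\Gamma$, and $G(\Omega)$ is the set of edges at which it is nonzero. Let $C_j$ be the set of all neighbors of $j$ in $\Gamma$.

Given the earlier variables in (O), or all other variables in (U), $X_j$ follows a linear regression on $X_{C_j}$. Denote its coefficients by $a_{jl}$ and its residual variance by $d_j$. For an edge $e=\{l,j\}$ of $\Gamma$ with $l<j$, let $\rho_e$ be the partial correlation of $X_j$ and $X_l$ given $X_{C_j\setminus\{l\}}$. Then

$$
\frac{\rho_e^2}{1-\rho_e^2}=\frac{a_{jl}^2v_e}{d_j},\qquad v_e=\operatorname{Var}(X_l\mid X_{C_j\setminus\{l\}}),\tag{1}
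$$

so $\rho_e\neq0$ if and only if $e\in G(\Omega)$.

Let $H=|G(\Omega_1)\triangle G(\Omega_2)|$ be the number of edges present in exactly one population. We test $H=0$ against $H\ge s$, and write

$$\beta=\log(p/s)/\log p.$$

For example, suppose that $\Gamma$ is a band and row $j$ of the $i$th Cholesky factor is nonzero exactly at lags $1,\dots,k_{ij}$. Then $H=\sum_j|k_{1j}-k_{2j}|$, and the problem is the two-sample test for row-varying bandwidths.

### 2.3 Threshold Function

For $r>0$ put $b=\sqrt r$ and $J=\{x\in\mathbb R:|x|\ge b\}$. Define

$$
W(x)=\begin{cases}b^2/4-x^2/2,&|x|\le b/2,\\ (b-|x|)_+^2/2,&|x|>b/2,\end{cases}
\qquad \psi(z)=\frac12+\frac{y^2}2+W(x).
$$

Let $\mathcal U_r$ be the class of subharmonic functions $U$ on $\mathbb C$ such that $U\le\psi$ everywhere and $U\le0$ on $J$. Set

$$
B(r)=\sup_{U\in\mathcal U_r}U(0).\tag{2}
$$

The threshold function $r^*$ is the inverse of $B$, which exists by Theorem 3.1.

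To interpret (2), consider a statistic of a $N(\theta,1)$ variable with mean function $F(\theta)$. Then $L^{-1}\log|F(\sqrt Lz)|$ is subharmonic. The constraint on $J$ limits the bias caused by edges that are present, and $\psi$ limits the variance. The value at the origin measures the response to an absent edge.

### 2.4 Assumptions

**(A1)** $R+\log p=o(n)$.

**(A2)** For a known $\rho\in(0,1)$ and both populations, $|\rho_e|\ge\rho$ for every $e\in G(\Omega_i)$.

**(A3)** $1\le s=o(p)$ and $\log R=o\{\log(p/s)\}$.

Condition (A1) allows $p$ to be nearly exponential in $n$.

Condition (A2) is a beta-min condition. Some such condition is necessary, because every pair $(\Omega_1,\Omega_2)$ is a limit of pairs whose structures both equal $\Gamma$. By (1), $\rho_e^2/(1-\rho_e^2)\ge a_{jl}^2\lambda_{\min}(\Omega)/\lambda_{\max}(\Omega)$. Hence the beta-min condition of Lee and Lin (2018) gives (A2) with $n\rho^2$ of constant order. In model (U), (A2) follows from the same bound on the partial correlations given all other variables, since further conditioning decreases $v_e$.

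Condition (A3) implies $R=p^{o(1)}$. It allows every such $R$ when $\beta$ is bounded away from zero, and every $1\le s=o(p)$ when $R$ is bounded.

With suprema over all pairs in the chosen model that satisfy (A2), define the minimax risks

$$
\mathcal R_{\rm test}=\inf_\varphi\Big\{\sup_{H=0}\mathbb E\varphi+\sup_{H\ge s}\mathbb E(1-\varphi)\Big\},\qquad
\mathcal R_{\rm est}=\inf_{\widehat H}\sup\mathbb E\Big(1\wedge\frac{|\widehat H-H|}{H\vee s}\Big).
$$

Rejecting when $\widehat H>s/2$ shows that $\mathcal R_{\rm test}\le4\mathcal R_{\rm est}$.

## 3 Main Results

### 3.1 Form of the Threshold

We first describe the function defined by (2).

**Theorem 3.1.** *The function $B$ is continuous, concave and strictly increasing, with $B(0+)=0$ and $B(2)=1$. Its inverse $r^*:(0,1]\to(0,2]$ has the following properties.*

1. *$r^*(\beta)\ge4\beta-2$, with equality for $3/4\le\beta\le1$.*
2. *$r^*(\beta)/\beta^2\to1$ as $\beta\to0$.*
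3. *$0.8\beta^2\le r^*(\beta)\le2\beta^2$ for all $\beta\in(0,1]$.*

It is useful to compare $r^*$ with the boundary of Ingster (1997) and Donoho and Jin (2004) for detecting nonzero means among zeros. In our normalization, that boundary is $(2\beta-1)_+$ for $\beta\le3/4$ and $2(1-\sqrt{1-\beta})^2$ for $\beta>3/4$. The function $r^*$ is strictly larger at every $\beta\in(0,1)$. In particular, it stays positive in the dense range $\beta\le1/2$, because common edges of unknown strength can conceal absent ones.

### 3.2 Consistency of Two-Sample Structure Test

**Theorem 3.2.** *Consider model (O) or (U) under (A1)–(A3). If $n\rho^2\ge\lambda\,r^*(\beta)\log p$ for a constant $\lambda>1$, then $\mathcal R_{\rm est}\to0$ and $\mathcal R_{\rm test}\to0$.*

When $\beta$ stays away from one, the estimator is

$$
\widehat H=\sum_{e\in\Gamma}\big\{f(t_{1e})h(t_{2e})+f(t_{2e})h(t_{1e})\big\},\tag{3}
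$$

where $t_{ie}$ is the least squares $t$-statistic for edge $e$ in sample $i$. The mean of $f$ approximates the indicator that an edge is absent, and the mean of $h$ approximates the indicator that it is present. An individual summand may have a very large variance, and need not classify its edge.

### 3.3 Sharpness of the Threshold

**Theorem 3.3.** *Consider model (O) or (U) under (A1)–(A3). If $n\rho^2\le\lambda\,r^*(\beta)\log p$ for a constant $\lambda<1$, then $\mathcal R_{\rm test}\to1$.*

*This remains true if the precision matrix of the population with the larger sample is known and all eigenvalues of both matrices are restricted to any fixed neighborhood of one. When $\Gamma$ is a band, it also remains true if all row bandwidths are restricted to $\{0,1\}$.*

Under (A1)–(A3), the three theorems give the critical signal

$$
n\rho^2\sim
\begin{cases}
2\log(p/s^2),&s\le p^{1/4},\\[2pt]
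\log^2(p/s)/\log p,&s=p^{1-o(1)}.
\end{cases}
$$

For instance, let $R$ be bounded and $n\rho^2\to M\in(0,\infty)$, which is the scale used by Lee and Lin (2018). Then the smallest detectable number of differences is $p\exp\{-(1+o(1))\sqrt{M\log p}\}$.

**Remark.** A standard two-point bound shows how much more selection requires. The graph $\Gamma$ contains a matching with $N\ge p/(2R)$ edges. Give each of them, independently and with equal probability, the coefficient $0$ or $\alpha=\rho/\sqrt{1-\rho^2}$. Let the Cholesky innovations have unit variance, and set all other coefficients to zero. Any selector misclassifies each matching edge with probability at least
$$\mathbb E\Phi(-\alpha\chi_n/2)\ge\Phi(-\alpha\sqrt n/2),$$
by convexity of $u\mapsto\Phi(-\sqrt u)$. Under (A1) and (A3), an expected number of errors at most $s$ therefore requires $n\rho^2\ge\{8-o(1)\}\log(p/s)$. If $\log(p/s)=o(\sqrt{\log p})$, Theorem 3.2 applies with $n\rho^2\to0$, where this lower bound on the misclassification probability tends to $1/2$.

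When a positive fraction of the edges differ, we obtain the rate but not the constant.

**Corollary 3.4.** *Assume (A1) and (A2). Let $R$ be bounded and $cp\le s\le p/(20R)$ for a constant $c>0$. Then $\mathcal R_{\rm est}\to0$ if $n\rho^2\log p\to\infty$, and $\mathcal R_{\rm test}\to1$ if $n\rho^2\log p\to0$.*

## 4 Discussion

We assumed that the candidate graph is known and has degree $p^{o(1)}$. It plays the role of the upper bound on the bandwidth in Lee and Lin (2018). If all $\binom p2$ pairs are candidates and the true graphs are sparse, absent edges greatly outnumber present ones. Our results do not give the threshold in that case.

We have no closed form for $r^*$ on $(0,3/4)$. There it is characterized by (2) and bounded by Theorem 3.1.

The results are asymptotic, and the function $f$ in (3) comes from an existence theorem. Its numerical construction and finite-sample performance remain to be studied. Theorem 3.3 applies to every test based on a Bayes factor, and it would be of interest to find explicit priors whose Bayes factor attains the threshold.

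## Appendix 1: Auxiliary results

In Lemmas A.2–A.4, $r=b^2\in(0,4]$ may depend on $p$. We write
$$\mu=b\sqrt L,\qquad\Theta=\{\theta\in\mathbb R:|\theta|\ge\mu\}.$$
These lemmas hold for all sufficiently large $p$, and constants may depend on the fixed number $\delta$. The proof of Theorem 3.1 uses only Lemma A.1, so that theorem is available in the later lemmas.

Let $w(u)=(b-|u|)_+^2/4$. For $x\ge0$, the concave function $u\mapsto w(u)-(u-x)^2/2$ is maximized at $0$, $2x-b$ or $x$, according as $x\le b/2$, $b/2\le x\le b$ or $x\ge b$. By symmetry,

$$
w(u)\le W(x)+(u-x)^2/2\qquad\text{for all }u,x\in\mathbb R.\tag{4}
$$

Equality holds when $x$ has the sign of $u$ and $|x|=|u|\vee\{(|u|+b)/2\}$.

**Lemma A.1.** *For any $r>0$, the function $\sigma(z)=\operatorname{Re}\sqrt{b^2-z^2}$, with the principal square root, is subharmonic and vanishes on $J$. It satisfies*
$$y^2\le\sigma^2\le y^2+\min\{b^2,\ (b^2-x^2)_++b|y|\}.$$
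*Every $U\in\mathcal U_r$ satisfies $U\le(1+r/4)\sigma$ on the strip $|y|\le1$.*

**Proof.** The function $\sigma$ is continuous, nonnegative, zero on $J$ and harmonic elsewhere. It is therefore subharmonic. The inequalities follow from
$$2\sigma^2=|b^2-z^2|+b^2-x^2+y^2,\qquad|b^2-z^2|^2=(x^2+y^2-b^2)^2+4b^2y^2,$$
and $|b^2-z^2|\le b^2+|z|^2$.

On the open strip with $J$ removed, $U-(1+r/4)\sigma$ is subharmonic and bounded above. It is nonpositive on $J$. It is also nonpositive on $|y|=1$, where $\psi\le1+r/4$ and $\sigma\ge1$. The extended maximum principle gives the last claim. ∎

The next lemma uses the following case of Theorem 4.4.2 of Hörmander (1990). If $\varphi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\varphi}<\infty$, then $\bar\partial v=g$ has a solution with
$$\int|v|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le\int|g|^2e^{-\varphi}.$$

**Lemma A.2.** *Fix $\delta\in(0,1/10)$ and suppose that $bL\to\infty$. There is an entire function $F$, real on $\mathbb R$, such that $|F|\le1$ on $\Theta$, $F(0)\ge p^{(1-9\delta)B(r)}$, and*

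$$
|F(\sqrt Lz)|\le p^{\gamma+W(x)+(1-\delta)y^2/2-\delta x^2}\qquad(z\in\mathbb C)\tag{5}
$$

*with $\gamma=1/2-\delta$.*

**Proof.** Choose $U\in\mathcal U_r$ with $U(0)\ge(1-\delta)B(r)$. The obstacle $\psi$ is harmonic in the disc $|z|<b/2$. After Poisson modification, we may therefore assume that $U$ is harmonic there too. Lemma A.1 gives $U\le3b$ in this disc. Harnack's inequality for $3b-U$ then gives
$$U(z)\ge U(0)-24/L\qquad(|z|\le1/L).$$

Put $U_0=(1-7\delta)U$. Let $\chi$ be a fixed smooth function, equal to one on $|\zeta|\le1/2$ and supported in $|\zeta|\le1$. Solve $\bar\partial v=\bar\partial\chi$ with the weight $\varphi(\zeta)=2LU_0(\zeta/L)+2\log|\zeta|$. Near zero, $v$ is holomorphic and $|v|^2/|\zeta|^2$ is integrable, so $v(0)=0$. Thus $E=\chi-v$ is entire, $E(0)=1$, and
$$\int|E(\zeta)|^2p^{-2U_0(\zeta/L)}(1+|\zeta|^2)^{-3}\le Cp^{-2U_0(0)}.$$
Let $U_0^+(z)=\sup_{|z'-z|\le1/L}U_0(z')$. The submean inequality on unit discs yields
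$$|E(Lz)|\le C(1+L|z|)^3p^{U_0^+(z)-U_0(0)}.$$

Define $E_1(z)=p^{U_0(0)-\delta z^2}E(Lz)\operatorname{sinc}^3(\delta Lz)$. Since $|\operatorname{sinc}\zeta|\le Ce^{|\operatorname{Im}\zeta|}/(1+|\zeta|)$,

$$
|E_1(z)|\le Cp^{U_0^+(z)+3\delta|y|+\delta y^2-\delta x^2}.\tag{6}
$$

We have $U_0^+\le(1-7\delta)\psi+C(1+|y|)/L$ and $|y|\le(1+y^2)/2$. Hence the right side of (6) is at most the right side of (5) for large $p$.

Within distance $1/L$ of $J$, Lemma A.1 gives $\sigma^2\le3b/L+L^{-2}$. By the same lemma and (6),
$$|E_1|\le\Lambda:=C\exp\{2\sqrt{3bL+1}\}\qquad\text{on }J,$$
where we take $C\ge1$. Since $B(r)\ge b/\sqrt2$, as shown in the proof of Theorem 3.1, we have $\log\Lambda=o\{B(r)L\}$. Also $U_0(0)\ge(1-8\delta)B(r)$. The function defined by $F(\sqrt Lz)=\{E_1(z)+\overline{E_1(\bar z)}\}/(2\Lambda)$ has all the stated properties. ∎

Let $t=Z/\sqrt V$, where $Z\sim N(\theta,1)$ and $V\sim\chi_m^2/m$ are independent and $n-R\le m\le n$. Put $\eta=(L/n)^{1/4}$. Under (A1), $\eta\to0$ and

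$$
\mathbb P(|V-1|>\eta)\le2e^{-m\eta^2/8}=o(p^{-k})\qquad\text{for every fixed }k.\tag{7}
$$

**Lemma A.3.** *Assume (A1). Let $F$ be entire, real on $\mathbb R$, and satisfy (5) with a fixed $\delta\in(0,1/2)$ and some $\gamma=\gamma_p\in[0,1]$. There is a real function $\widetilde f$ such that, uniformly in $m$,*
$$\sup_{\theta\in\mathbb R}|\mathbb E_\theta\widetilde f(t)-F(\theta)|\le p^{-4},$$
$$\sup_{\theta\in\Theta}\mathbb E_\theta\widetilde f(t)^2\le p^{2\gamma+o(1)},\qquad\mathbb E_0\widetilde f(t)^2\le p^{2\gamma+r/2+o(1)}.$$

**Proof.** *Step 1: removing the normal noise.* Let $\xi,\xi'$ be independent standard normal variables and put $g(\zeta)=\mathbb EF(\zeta+i\xi)$. By (5), $F(\theta+\xi'+i\xi)$ is integrable. The law of $\xi'+i\xi$ is rotation invariant, so the mean value property gives $\mathbb E_\theta g(Z)=F(\theta)$.

By Cauchy's theorem, for every real $x$,
$$g(\zeta)=\frac1{i\sqrt{2\pi}}\int_{\operatorname{Re}\omega=\sqrt Lx}F(\omega)e^{(\omega-\zeta)^2/2}\,d\omega.$$
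Take $\zeta=\sqrt L(u+iv)$ and choose $x$ to give equality in (4). Then $|x|\ge|u|$, and integrating the bound (5) gives

$$
|g(\sqrt L(u+iv))|\le Cp^{\gamma+w(u)-\delta u^2+v^2/(2\delta)}.\tag{8}
$$

Fix $M$ so large that this is at most $p^{-5}$ whenever $|u|\ge M/8$ and $|v|\le\delta|u|$.

*Step 2: removing the studentization.* By (8), $|g|\le p^{C_1}$ on $|\zeta|\le4M\sqrt L$ for a constant $C_1$. By Cauchy's estimates, $g$ has a Taylor polynomial $g_K(\zeta)=\sum_{k\le K}c_k\zeta^k$ of degree $K=O(L)$ with $|g-g_K|\le p^{-5}$ on $|\zeta|\le2M\sqrt L$. Moreover,

$$
\sum_{k\le K}|c_k||\zeta|^k\le2p^{C_1}\Big(1\vee\frac{|\zeta|}{2M\sqrt L}\Big)^K\qquad(\zeta\in\mathbb C).\tag{9}
$$

By (A1), $K\le m/4$ for large $p$. Define
$$P(t)=\sum_{k\le K}\frac{c_kt^k}{\mathbb EV^{-k/2}},\qquad\widetilde f(t)=P(t)\,1\{|t|\le M\sqrt L\}.$$
Then $\mathbb E\{P(t)\mid Z\}=g_K(Z)$. Since $\mathbb EV^{-k/2}\ge1$, the right side of (9) also bounds $|P(\zeta)|$.

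Put $\nu=m/2$ and
$$\kappa(y)=\frac{\Gamma(\nu)\nu^{1-\nu}}{2\pi}e^{\nu(1+iy)}(1+iy)^{-\nu},$$
where $\Gamma(\cdot)$ denotes the gamma function. Laplace's formula for the reciprocal gamma function gives
$$\int_{\mathbb R}(1+iy)^{k/2}\kappa(y)\,dy=\frac{\nu^{-k/2}\Gamma(\nu)}{\Gamma(\nu-k/2)}=\frac1{\mathbb EV^{-k/2}}.$$
Thus $P(t)=\int g_K(t\sqrt{1+iy})\kappa(y)\,dy$.

Stirling's formula gives $|\kappa(y)|\le C\sqrt m(1+y^2)^{-m/4}$, so $\int|\kappa|\le C$. For $|t|\le M\sqrt L$, (9) bounds the contribution of $|y|>\eta$ by $Cp^{C_1}(1+\eta^2)^{-m/16}\le p^{-5}$. Hence, for real $|u|\le M$,
$$|P(\sqrt Lu)|\le C\sup_{|z-u|\le\eta|u|}|g(\sqrt Lz)|+Cp^{-5}.$$
Together with (8), this gives, uniformly in $u\in\mathbb R$,

$$
|\widetilde f(\sqrt Lu)|\le p^{\gamma+w(u)+o(1)},\qquad|\widetilde f(\sqrt Lu)|\le Cp^{-5}\ \text{ if }|u|\ge M/4.\tag{10}
$$

*Step 3: the mean.* Suppose that $|Z|\le M\sqrt L/2$. The truncation acts only when $V<1/4$. Since $\mathbb EV^{-K}\le2^K$, it changes the conditional mean by at most
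$$2p^{C_1}(\mathbb EV^{-K})^{1/2}\,\mathbb P(V<1/4)^{1/2}\le p^Ce^{-cm}.$$
Now suppose that $|Z|>M\sqrt L/2$. Then $|g(Z)|\le p^{-5}$. By (10), $|\widetilde f(t)|\le Cp^{-5}$ unless $V>4$, and the event $V>4$ contributes at most $p^Ce^{-cm}$. In both cases $|\mathbb E\{\widetilde f(t)\mid Z\}-g(Z)|\le p^{-4}$, which proves the first claim.

*Step 4: the second moment.* The function $w$ is Lipschitz and supported in $[-2,2]$. Thus (7) and (10) give
$$\mathbb E_\theta\widetilde f(t)^2\le p^{2\gamma+o(1)}\,\mathbb E_\theta\exp\{(\mu-|Z|)_+^2/2\}.$$
For $\theta\in\Theta$, we have $|Z-\theta|\ge(\mu-|Z|)_+$, so the last expectation is at most $1+2\mu$. For $\theta=0$ it is at most $e^{\mu^2/2}=p^{r/2}$. ∎

**Lemma A.4.** *Fix $\delta\in(0,1/10)$. Let $\varepsilon>0$ satisfy $\log\{1/(4\varepsilon)\}>(1+22\delta)B(r)L$. There are probability measures $\pi_0$ on $\Theta$ and $\pi_1$ on $\Theta\cup\{0\}$ with $\pi_1(\{0\})=\varepsilon$ and*
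$$\chi^2(\pi_1*\phi\,\|\,\pi_0*\phi)\le6p^{-1-2\delta}.$$
*For a constant $M$, both give mass at most $p^{-2}$ to $\{|\theta|>M\sqrt L\}$.*

**Proof.** Let $\pi_*$ have density proportional to $e^{-\delta\theta^2}$ on $\Theta$, and put $q=\pi_*\ast\phi$. For $u\ge0$, restrict the convolution at $\sqrt Lu$ to the unit interval starting at $(\sqrt Lu)\vee\mu$. With symmetry, this gives
$$1/q(\sqrt Lu)\le p^{2w(u)+2\delta u^2+9\delta}\qquad(u\in\mathbb R).$$
By (4), $w\le1$ and $u^2\le2x^2+2(u-x)^2$,
$$2w(u)+2\delta u^2-(u-x)^2\le2W(x)+10\delta+4\delta x^2-\delta(u-x)^2.$$
Also $|\phi(\sqrt L(u-z))|^2\le p^{y^2-(u-x)^2}$. For $f\in L^2(q)$, the Cauchy–Schwarz inequality now shows that $F(\zeta)=\int f(t)\phi(t-\zeta)\,dt$ is entire and

$$
|F(\sqrt Lz)|\le\|f\|_{L^2(q)}\,p^{y^2/2+W(x)+2\delta x^2+10\delta}.\tag{11}
$$

In the real Hilbert space $L^2(1/q)$, let $\mathcal C$ be the convex set of functions $\nu*\phi$, where $\nu$ is a finitely supported signed measure on $\Theta$ with $\int e^{2\delta\theta^2}d|\nu|\le1/4$. We claim that the distance from $\varepsilon\phi$ to $\mathcal C$ is at most $p^{-1/2-\delta}$.

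Otherwise, separation gives an $f$ with $\|f\|_{L^2(q)}=1$ and
$$\varepsilon F(0)\ge p^{-1/2-\delta}+\tfrac14\sup_{\theta\in\Theta}|F(\theta)|e^{-2\delta\theta^2}.$$
Rescale $f$ so that $F(0)=1/(4\varepsilon)$. Then $\|f\|_{L^2(q)}\le p^{1/2+\delta}$ and $|F(\theta)|\le e^{2\delta\theta^2}$ on $\Theta$. The function
$$U(z)=L^{-1}\log|F(\sqrt Lz)|-2\delta\operatorname{Re}z^2$$
is subharmonic and nonpositive on $J$. By (11),
$$U\le\tfrac12+11\delta+(1+4\delta)y^2/2+W(x)\le(1+22\delta)\psi.$$
Hence $U(0)\le(1+22\delta)B(r)$, contrary to the hypothesis on $\varepsilon$. This proves the claim.

Choose an admissible $\nu=\nu_+-\nu_-$ such that $g=\varepsilon\phi-\nu*\phi$ has norm at most $2p^{-1/2-\delta}$. Set
$$\pi_0=\nu_++c_0\pi_*,\qquad\pi_1=\varepsilon\delta_0+\nu_-+c_1\pi_*,$$
where $\delta_0$ is the unit mass at zero and $c_0,c_1$ make the total masses one. Since $\varepsilon<1/4$, we have $c_0\ge3/4$ and $c_1\ge1/2$.

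The difference of the two mixture densities is $g-(\int g)q$. This is the projection of $g$ onto the orthogonal complement of $q$, so its norm is at most that of $g$. Since $\pi_0*\phi\ge3q/4$, the $\chi^2$ bound follows. The tail bounds follow from the constraint on $\nu$ and the form of $\pi_*$. ∎

## Appendix 2: Proofs

**Proof of Theorem 3.1.** The obstacle and Lemma A.1 give

$$
B(r)\le\min\{1/2+r/4,\ \sqrt r(1+r/4)\}.\tag{12}
$$

For $r<1$, the function $\sqrt{1-r}\,\sigma$ belongs to $\mathcal U_r$, because $\sqrt{1-r}\,\sigma\le(1-r+\sigma^2)/2\le(1+y^2)/2$. Thus

$$
B(r)\ge\sqrt{r(1-r)}\qquad(0<r<1).\tag{13}
$$

Now let $r\ge1$. Put $\tau(z)=\operatorname{Re}\sqrt{b-z}$, so that $2\tau^2=|b-z|+b-x$, and define
$$Q(z)=\Big(\frac23\tau^4-\frac{2\sqrt2}3\tau+\frac12\Big)1\{\tau^2<1/2\}.$$
The polynomial decreases from $1/2$ at $\tau=0$ to a double zero at $\tau=1/\sqrt2$. Therefore $0\le Q\le1/2$, $Q=1/2$ on $[b,\infty)$, and $Q$ is locally $C^{1,1}$ off that ray. Where $Q>0$, we have $x>b-1/2\ge b/2$. At such points off the ray,
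$$\Delta Q=8\tau^2|\nabla\tau|^2=\frac{2\tau^2}{|b-z|}=1+\frac{b-x}{|b-z|}.$$

The function $\psi$ is $C^{1,1}$. Its Laplacian is $0$ for $|x|<b/2$, $2$ for $b/2<|x|<b$, and $1$ for $|x|>b$. Hence
$$U(z)=\psi(z)-Q(z)-Q(-z)$$
is subharmonic off $J$. It is continuous, nonnegative and zero on $J$, so the submean inequality holds on $J$ as well. Thus $U\in\mathcal U_r$ and $U(0)=\psi(0)$. We conclude that $B(r)=1/2+r/4$ for $r\ge1$.

Let $B_1(c)$ be the value of problem (2) with $r=1$ and with the constant $1/2$ in $\psi$ replaced by $c>0$. Convex combinations show that $B_1$ is concave. The scaling $U(z)\mapsto rU(z/\sqrt r)$ gives $B(r)=rB_1\{1/(2r)\}$, so $B$ is concave and continuous. Its slope is $1/4$ on $[1,\infty)$, so it is strictly increasing. The values of $B(0+)$ and $B(2)$, and parts 1 and 2, now follow from the formula for $r\ge1$, (12) and (13).

For part 3, we first show that $B(r)\ge\sqrt{r/2}$ for all $r>0$. For $r\le1/2$ this follows from (13). On $[1/2,1]$, concavity gives $B(r)\ge1/4+r/2\ge\sqrt{r/2}$. For $r\ge1$, we have $1/2+r/4\ge\sqrt{r/2}$.

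In the other direction, (12) gives $B(r)\le1.1\sqrt r$ for $r\le2$. Here we use its second bound when $\sqrt r\le0.6$ and its first bound otherwise. Inverting the two inequalities proves part 3. ∎

We record one consequence. For any sequence $\beta\in(0,1]$,

$$
\liminf\frac{B\{\lambda r^*(\beta)\}}\beta>1\ \text{ if }\lambda>1,\qquad
\limsup\frac{B\{\lambda r^*(\beta)\}}\beta<1\ \text{ if }0<\lambda<1.\tag{14}
$$

Along subsequences on which $\beta$ has a positive limit, this follows from continuity and strict monotonicity. Along subsequences with $\beta\to0$, it follows from $B(r)\sim\sqrt r$.

**Proof of Theorem 3.2.** It suffices to consider a subsequence on which $\beta\to\beta_0\in[0,1]$. Take $r=\lambda'r^*(\beta)$ with $1<\lambda'<\lambda\wedge2$. If $\beta_0<1$, choose $\lambda'$ so that also $\lim r<2$. We use $n$ observations from each sample.

*Step 1: the $t$-statistics.* For $e=\{l,j\}\in\Gamma$ with $l<j$, let $t_{ie}$ be the $t$-statistic of variable $l$ in the regression of column $j$ on columns $C_j$ in sample $i$. Let $\mathcal F_j$ be generated by the columns of both samples that precede $j$ in model (O), or that differ from $j$ in model (U).

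Given $\mathcal F_j$, the statistics $t_{1e}$ and $t_{2e}$ are independent. They have the distribution in Lemma A.3, with $m=n-|C_j|$ and $\mathcal F_j$-measurable noncentralities $\theta_{ie}$. By (1), $\theta_{ie}^2$ is distributed as $\rho_{ie}^2(1-\rho_{ie}^2)^{-1}\chi^2_{m+1}$, where $\rho_{ie}$ is the value of $\rho_e$ in population $i$. In particular, $\theta_{ie}=0$ for an absent edge.

Let $\mathcal E_e\in\mathcal F_j$ be the event that $\theta_{ie}\in\Theta$ for each population in which $e$ is present. Since $n\rho^2\ge(\lambda/\lambda')\mu^2$, we have $\mathbb P(\mathcal E_e^c)\le2e^{-cn}$. By (A1), all the events $\mathcal E_e$ hold with probability tending to one. This bound and those below are uniform over $(\Omega_1,\Omega_2)$.

*Step 2: the case $\beta_0=1$.* Here $\lim b>\sqrt2$. Fix $\delta>0$ with $\lim b-\delta>\sqrt2$. Let $\widehat H$ count the edges with
$$\min_i|t_{ie}|\le\delta\sqrt L\quad\text{and}\quad\max_i|t_{ie}|\ge(b-\delta)\sqrt L.$$
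By (7), on $\mathcal E_e$, an edge on which the populations agree is counted with conditional probability at most $p^{-(b-\delta)^2/2+o(1)}$. There are at most $pR=p^{1+o(1)}$ edges, so with probability tending to one no such edge is counted. Each differing edge is missed with probability $o(1)$. Hence $\mathcal R_{\rm est}\to0$.

*Step 3: construction of $f$ when $\beta_0<1$.* By (14), $B(r)\ge\sqrt{r/2}$ and $\lim r<2$, we can fix $\delta\in(0,1/10)$ such that
$$(1-9\delta)B(r)\ge\max\{(1+\delta)\beta,\ r/2\}$$
for large $p$. Also $bL\ge c\log(p/s)\to\infty$. Lemma A.2 therefore gives an $F$ with
$$F(0)\ge\max\{(p/s)^{1+\delta},\ p^{r/2}\}.$$
Apply Lemma A.3 and put $f=\widetilde f/F(0)$. Then

$$
\mathbb E_0f=1+o(1),\qquad\sup_{\theta\in\Theta}|\mathbb E_\theta f|\le2(s/p)^{1+\delta},\tag{15}
$$

$$
\sup_{\theta\in\Theta}\mathbb E_\theta f^2\le\frac{p^{1-2\delta+o(1)}}{F(0)^2},\qquad
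\mathbb E_0f^2\le\frac{p^{1-2\delta+r/2+o(1)}}{F(0)^2}.\tag{16}
$$

*Step 4: construction of $h$.* We need a function $h$ with

$$
\begin{gathered}
|\mathbb E_0h|\le p^{-4},\qquad\sup_{\theta\in\Theta}|\mathbb E_\theta h-1|\to0,\\
\sup_{\theta\in\Theta}\mathbb E_\theta h^2\le p^{o(1)},\qquad\mathbb E_0h^2\le p^{-r/2+o(1)}.
\end{gathered}\tag{17}
$$

If $\beta_0>0$, take the indicator of $\{|t|\ge(1-L^{-1/4})\mu\}$ minus its mean at $\theta=0$. That mean is at most $p^{-r/2+o(1)}$ by (7). Uniformly on $\Theta$, the indicator equals one with probability tending to one, because $L^{-1/4}\mu\to\infty$ and $\mu(\sqrt V-1)\to0$ in probability.

If $\beta_0=0$, then $r\to0$. Put $\ell=\sqrt{bL}\to\infty$ and
$$F_0(\theta)=\operatorname{sinc}(\ell\theta/\mu)\,e^{-\theta^2/4}.$$
Then $F_0(0)=1$, $|F_0|\le1/\ell$ on $\Theta$, and $|F_0(\sqrt Lz)|\le p^{|y|/\ell+(y^2-x^2)/4}$. Since $|y|/\ell\le y^2/8+2/\ell^2$, inequality (5) holds with $1/4$ in place of $\delta$ and $\gamma=2/\ell^2$. Take $h$ to be one minus the statistic that Lemma A.3 assigns to $F_0$.

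*Step 5: bias and variance.* Define $\widehat H$ by (3), with $f$ and $h$ constructed for the degrees of freedom of each regression. Let $Y_e$ be the summand for $e=\{l,j\}$. On $\mathcal E_e$, conditional independence and (15)–(17) give the following bounds.

| Edge $e$ | $\mathbb E(Y_e\mid\mathcal F_j)$ | Bound on $\mathbb E(Y_e^2\mid\mathcal F_j)$ |
|---|---|---|
| present in both | $O\{(s/p)^{1+\delta}\}$ | $s^2p^{-1-2\delta+o(1)}$ |
| absent in both | $O(p^{-4})$ | $s^2p^{-1-2\delta+o(1)}$ |
| present in exactly one | $1+o(1)$ | $s\,p^{-2\delta+o(1)}$ |

In the second row, the factors $p^{r/2}$ in (16) and $p^{-r/2}$ in (17) cancel. In the third, we used $F(0)^2\ge(p/s)p^{r/2}$.

By (A3), $pR(s/p)^{1+\delta}=o(s)$. On $\bigcap_e\mathcal E_e$, the conditional means therefore sum to $H+o(H\vee s)$. It remains to bound
$$S=\sum_jS_j,\qquad S_j=\sum_{e=\{l,j\}\in\Gamma,\ l<j}\{Y_e-\mathbb E(Y_e\mid\mathcal F_j)\}1_{\mathcal E_e}.$$
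By the Cauchy–Schwarz inequality, $\sum_j\mathbb ES_j^2\le R\sum_e\mathbb E(Y_e^21_{\mathcal E_e})$.

In model (O), the $S_j$ are martingale differences. In model (U), color $\Gamma$ properly with $R+1$ colors. Within one color class, the $S_j$ are independent and centered given the columns outside that class. In either model,
$$\mathbb ES^2\le(R+1)R\sum_e\mathbb E(Y_e^21_{\mathcal E_e})\le p^{-2\delta+o(1)}(s^2+sH).$$
Thus $(\widehat H-H)/(H\vee s)\to0$ in probability, uniformly, and both risks tend to zero. ∎

**Proof of Theorem 3.3.** By symmetry assume $n_1=n$. Take $r=\lambda'r^*(\beta)$ with $\lambda<\lambda'<1$. By (14) and $\log(p/s)\to\infty$, Lemma A.4 applies with $\varepsilon=(s/p)^{1-\delta}$ for a sufficiently small fixed $\delta$.

Choose a maximal matching $\{l_k,j_k\}$, $k=1,\dots,N$, in $\Gamma$, with $l_k<j_k$. Every vertex is matched or adjacent to a matched vertex, so $N\ge p/(2R)$. For a band, use the pairs $\{2k-1,2k\}$.

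Put $n'=n(1+\eta)$. Given $\theta_1,\dots,\theta_N$, consider the population
$$X_{j_k}=\frac{\theta_k}{\sqrt{n'}}X_{l_k}+\xi_k,$$
where the $\xi_k$ and all variables other than the $X_{j_k}$ are independent standard normal. It belongs to both models. Its edges are the matching edges with $\theta_k\neq0$. If $\theta_k\in\Theta$, the squared partial correlation of that edge is at least $\mu^2/(n'+\mu^2)$, which exceeds $\rho^2$ for large $p$.

In the second population, fix $\theta_k=\mu$ for all $k$. In the first, draw the $\theta_k$ independently from $\pi_0$ or from $\pi_1$. Under $\pi_0$ we have $H=0$. Under $\pi_1$, $H$ is binomial with mean $N\varepsilon$, and
$$N\varepsilon/s\ge(p/s)^\delta/(2R)\to\infty.$$
Thus $H\ge s$ with probability tending to one. Under either prior, $\max_k|\theta_k|\le M\sqrt L$ with probability tending to one. On that event all eigenvalues are $1+o(1)$, by (A1).

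The second sample has the same law under both priors. The first can be simulated from independent variables $Z_k\sim N(\theta_k,1)$ as follows. Draw the standard normal columns, including $x_{l_k}\in\mathbb R^n$. With probability $1-o(1)$, not depending on the $\theta_k$, we have $\|x_{l_k}\|^2\le n'$ for all $k$. On this event set
$$x_{j_k}=\frac{Z_k}{\sqrt{n'}}x_{l_k}+u_k,\qquad u_k\sim N_n\Big(0,\ I-\frac{x_{l_k}x_{l_k}^T}{n'}\Big),$$
with the $u_k$ drawn conditionally independently. Given $x_{l_k}$ and $\theta_k$, this column has the required law $N_n(\theta_kx_{l_k}/\sqrt{n'},I)$.

The total variation distance between the two marginal laws of the data is therefore at most $o(1)$ plus that between $(\pi_0*\phi)^{\otimes N}$ and $(\pi_1*\phi)^{\otimes N}$. The $\chi^2$ divergence of the latter pair is at most $(1+6p^{-1-2\delta})^N-1\to0$. Hence the two prior-averaged error probabilities of any test sum to at least $1-o(1)$. Discarding the parameter events of vanishing probability described above proves all the assertions. ∎

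**Proof of Corollary 3.4.** Suppose that $n\rho^2L\to\infty$. Choose $1\le s'=o(p)$ with $\log^2(p/s')=o(n\rho^2L)$. By part 3 of Theorem 3.1, Theorem 3.2 applies with $s'$ in place of $s$. Since $\mathcal R_{\rm est}$ is nonincreasing in $s$, the first claim follows.

Suppose that $n\rho^2L\to0$. Take $r=4n\rho^2/L$. By (12), $B(r)L\to0$, so Lemma A.4 applies with $\varepsilon=1/8$. Repeat the proof of Theorem 3.3 with these values. Under $\pi_1$, the binomial variable $H$ has mean at least $p/(16R)$, so it exceeds $p/(20R)$ with probability tending to one. ∎

## References

An, B., Guo, J. and Liu, Y. (2014). Hypothesis testing for band size detection of high-dimensional banded precision matrices. *Biometrika* 101.

Bombieri, E. (1970). Algebraic values of meromorphic maps. *Inventiones Mathematicae* 10.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Annals of Statistics* 47.

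Cheng, G., Zhang, Z. and Zhang, B. (2017). Test for bandedness of high-dimensional precision matrices. *Journal of Nonparametric Statistics* 29.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics* 32.

Gangrade, A., Nazer, B. and Saligrama, V. (2017). Lower bounds for two-sample structural change detection in Ising and Gaussian models. arXiv:1710.10366.

Gangrade, A., Nazer, B. and Saligrama, V. (2020). Limits on testing structural changes in Ising models. *Advances in Neural Information Processing Systems* 33.

Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd edn. North-Holland.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics* 6.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *Journal of the Royal Statistical Society B* 70.

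Lee, K. and Lin, L. (2018). Bayesian bandwidth test and selection for high-dimensional banded precision matrices. arXiv:1804.08650.

Lee, K. and Lin, L. (2021). Scalable Bayesian high-dimensional local dependence learning. arXiv:2109.11795.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.

Xia, Y., Cai, T. and Cai, T. T. (2015). Testing differential networks with applications to the detection of gene-gene interactions. *Biometrika* 102.

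Yu, G. and Bien, J. (2017). Learning local dependence in ordered data. *Journal of Machine Learning Research* 18.

Zhao, S. and Shojaie, A. (2022). Network differential connectivity analysis. *Annals of Applied Statistics* 16.
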